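# Strict $L_\infty$ Isotonic Regression in Linear Time from the Transitive Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

The strict $L_\infty$ isotonic regression of positively weighted data on a directed acyclic graph is the order-preserving function whose weighted errors, listed from largest to smallest, are lexicographically least. Stout showed how to find it in $O(m'\log m')$ time from a transitive closure with $n$ vertices and $m'$ edges. We give a deterministic algorithm that takes $O(n+m')$ time from the closure, and show that this is optimal. For linear and rooted tree orderings no closure is needed, and we reduce the time from $O(n\log n)$ to $O(n\log\log n)$. All bounds count an arithmetic operation or comparison on reals as one step.

**Keywords:** isotonic regression; supremum norm; lexicographic mini-max; transitive closure; linear time

**AMS Classifications:** 62G08, 68Q25, 68W40

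## 1 Introduction

Isotonic regression fits data under the sole assumption that the fitted values respect a given order [1, 2]. Under the supremum norm there are usually many optimal fits, because the norm sees only the worst error. If the values 5, 1, 4 lie on a chain with unit weights, the first two must be fitted by 3, while anything in $[3,6]$ is optimal for the third. The *strict* regression, Strict, chooses 4. It minimizes the largest error, then the second largest, and so on, and it is the limit of $L_p$ isotonic regression as $p\to\infty$ [3].

Let the order be given by a directed acyclic graph (DAG) with $n$ vertices and $m$ edges, whose transitive closure has $m'$ edges. Stout [3, Theorem 4.1] computes Strict from the closure in $O(m'\log m')$ time by passing the violated constraints through a priority queue. He points out that the cruder regressions Basic and Prefix need only linear time from the same input. For linear and tree orderings he obtains $O(n\log n)$ time, and in [4] he treats multidimensional orderings. Kyng, Rao and Sachdeva [5] later found Strict in $O(nm)$ expected time on any DAG. Linear time is known when any $L_\infty$ regression will do: in expectation for all DAGs [5], and deterministically for trees and grids [6]. Those linear-time algorithms do not produce Strict.

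Here the gap is closed for inputs that include the closure. Strict can then be found deterministically in $O(n+m')$ time, which is the best possible. Our algorithm does not handle errors in decreasing order. It fixes a vertex as soon as a comparison with its neighbors shows that this is safe. The search for such vertices is adapted from Preis's algorithm for locally heaviest matchings [7]. We do not obtain time linear in $m$ for a sparse DAG with a large closure.

Section 3 gives the local conditions. Section 4 contains the linear-time algorithm, the matching lower bound, and an $O(n\log\log n)$ algorithm for linear and rooted tree orderings. Section 5 extends the linear-time result to other penalties and to difference constraints that satisfy the triangle inequality. Section 6 has final remarks.

## 2 Basics

We follow the notation of [3]. The DAG $G=(V,E)$ induces a partial order $\prec$, and $g$ is *isotonic* iff $u\prec v$ implies $g(u)\le g(v)$. Each vertex $v$ has a value $f(v)$ and a weight $w(v)>0$. The error of using $r$ at $v$ is $\mathrm{err}(r,v)=w(v)\,|f(v)-r|$. Arithmetic and comparisons on reals take unit time.

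Compare isotonic functions by sorting their errors into nonincreasing order and comparing the lists lexicographically. This comparison has a unique minimizer, which is $\mathrm{Strict}(f,w)$ [3, Theorems 3.1 and 3.2]. Throughout,
$$R=\mathrm{Strict}(f,w),\qquad e(v)=\mathrm{err}(R(v),v).$$

If $u\prec v$ and $f(u)>f(v)$, then $u$ and $v$ are a *violating pair*, and each is a *partner* of the other. Let $m''\le m'$ be the number of violating pairs and $\deg(x)$ the number of partners of $x$, so that $\sum_x\deg(x)=2m''$. Put
$$\mathrm{wmean}(x,y)=\frac{w(x)f(x)+w(y)f(y)}{w(x)+w(y)} .$$
This value has the same error at $x$ as at $y$, denoted $\text{err-mean}(x,y)$. As $r$ moves from $f(x)$ to $f(y)$, the error at $x$ rises and the error at $y$ falls. Hence for $r$ between $f(x)$ and $f(y)$,
$$\mathrm{err}(r,y)\ \ge\ \min\{\mathrm{err}(r,x),\ \text{err-mean}(x,y)\}\quad\Longrightarrow\quad \mathrm{err}(r,x)\le\text{err-mean}(x,y). \tag{1}$$

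## 3 Local Structure of Strict

### 3.1 Supports

Any vertex that is not fitted exactly is held in place by a partner whose error is at least as large. This is close to the level set conditions of [3, Proposition 3.1] and to the description of lexicographically minimal Lipschitz extensions in [8].

**Lemma 3.1** *If $e(x)>0$, then $x$ has a partner $y$ such that $R(y)=R(x)$, this value lies strictly between $f(x)$ and $f(y)$, and $e(y)\ge e(x)$.*

We call such a $y$ a *support* of $x$.

**Proof:** Assume $R(x)<f(x)$, the other case being symmetric. Let $Z=\{z\succeq x: R(z)=R(x)\}$. Adding a small $\delta>0$ to $R$ on $Z$ keeps it isotonic and lowers the error at $x$. It raises the error only at those $y\in Z$ with $f(y)\le R(x)$.

Suppose all such $y$ had $e(y)<e(x)$. For small $\delta$ their errors would stay below $e(x)$. For every $C\ge e(x)$ the number of errors that are at least $C$ would then not increase, and for $C=e(x)$ it would decrease. This contradicts the minimality of $R$. So some $y\in Z$ has $f(y)\le R(x)$ and $e(y)\ge e(x)>0$. It follows that $f(y)<R(x)<f(x)$ and $x\prec y$. $\square$

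### 3.2 Demands

Suppose $R$ is known at some vertices, called *fixed*. The others are *free*. For a free vertex $x$ and a partner $y$, the *demand* of $y$ on $x$ is
$$d(x,y)=\begin{cases}\text{err-mean}(x,y)&\text{if $y$ is free,}\\ \mathrm{err}(R(y),x)&\text{if $y$ is fixed and $R(y)$ is strictly between $f(x)$ and $f(y)$,}\\ 0&\text{otherwise.}\end{cases}$$
Let $D(x)$ be the largest demand on $x$, or 0 if $x$ has no partners. Demands play the part of the queue records in Algorithm B of [3]. That algorithm always acts on the largest record in the whole graph. The next lemma shows that a local maximum is enough.

**Lemma 3.2** *Let $x$ be free.*

*a) If $D(x)=0$, then $R(x)=f(x)$.*

*b) If $y$ is a fixed partner and $d(x,y)=D(x)>0$, then $R(x)=R(y)$.*

*c) If $y$ is a free partner and $d(x,y)=D(x)=D(y)$, then $R(x)=R(y)=\mathrm{wmean}(x,y)$.*

**Proof:** We first show that $e(z)\le D(z)$ for every free $z$. If $e(z)>0$, let $z'$ be a support of $z$. If $z'$ is fixed then $d(z,z')=e(z)$. If $z'$ is free then (1) gives $e(z)\le d(z,z')$. This proves the inequality, and a) follows.

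For b) and c), assume by symmetry that $x\prec y$. In b), $R(y)<f(x)$ and $e(x)\le\mathrm{err}(R(y),x)$, so $R(x)\ge R(y)$. In c), both $e(x)$ and $e(y)$ are at most $\text{err-mean}(x,y)$, so $R(x)\ge\mathrm{wmean}(x,y)\ge R(y)$. Since $R$ is isotonic, equality holds in both cases. $\square$

We use a), b) and c) as *rules* for fixing vertices, where c) fixes $x$ and $y$ together. A vertex $z$ fixed by a rule has $e(z)$ equal to the value of $D(z)$ just before the rule was applied.

**Lemma 3.3** *Applying a rule does not increase any demand on a vertex that remains free.*

**Proof:** The demand $d(x,y)$ can change only when $y$ becomes fixed. Just before that,
$$d(x,y)=\text{err-mean}(x,y)=d(y,x)\le D(y)=e(y).$$
Afterwards the demand is either 0 or $\mathrm{err}(R(y),x)$, with $R(y)$ between $f(x)$ and $f(y)$. By (1), the latter is at most $\text{err-mean}(x,y)$. $\square$

The condition "strictly between" in the definition of $d$ is needed here. Without it, a demand could grow when $y$ is fixed on the far side of $f(y)$.

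## 4 Faster Algorithms

### 4.1 General DAGs

Algorithm C looks for a place where a rule applies by following increasing demands. A call $\mathrm{Settle}(X,\epsilon,t)$ proposes the value $t$, with error $\epsilon$, for a set $X$ of one or two free vertices. It scans their partners for a larger demand, and deals with any that it finds recursively.

The partners of $x$ are stored in an array in arbitrary order, and the pointer $p(x)$ counts the entries already passed. When $X$ has two vertices their arrays are scanned in turn, as in [7]. Work lost at one of them can then be charged to the other.

```
 1. for all x in V: mark x free; p(x) = 0
 2. for all v in V: if v is free then Settle({v}, 0, f(v))

    procedure Settle(X, ε, t)
 3.   remember p(x) for each x in X
 4.   while all of X is free and some x in X has p(x) < deg(x)
 5.     choose such an x; if two qualify, take one not chosen
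          in the previous iteration of this call
 6.     y = partner number p(x)+1 of x
 7.     if d(x,y) ≤ ε then p(x) = p(x)+1
 8.     else if y is free then Settle({x,y}, d(x,y), wmean(x,y))
 9.     else Settle({x}, d(x,y), S(y))
      end while
10.   if all of X is free then for each x in X: S(x) = t; mark x fixed
11.   else for each free x in X: reset p(x) to its remembered value
```

Algorithm C: Computing $S=\mathrm{Strict}(f,w)$ from the violating pairs. Demands are evaluated with $S$ in place of $R$.

An increment at line 7 is an *advance at $x$*, made by the call executing that line. A call is *active* from its start until it returns. Three facts follow from the code.

- **(F1)** The parameter $\epsilon$ strictly increases from a call to any call nested in it.
- **(F2)** All of $X$ is free when a call starts, and some vertex of $X$ is fixed when it returns.
- **(F3)** If $x$ is free, then $p(x)$ is the number of advances at $x$ made by the active calls.

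For (F3), a call that returns with $x$ free leaves $p(x)$ as it found it. This holds by line 11 if $x\in X$, and by induction on the nested calls otherwise.

**Theorem 4.1** *Given positively weighted data on a DAG and a list of its $m''$ violating pairs, Algorithm C determines Strict in $O(n+m'')$ time. In particular, given the transitive closure, Strict can be determined deterministically in $O(n+m')$ time.*

**Proof:** The violating pairs can be read off the closure in $O(n+m')$ time. Correctness is proved in Lemma 4.1 below. Apart from nested calls, each iteration of the while loop takes constant time, as does the rest of a call. We show that there are at most $9m''$ iterations. Each iteration either starts a call or makes an advance.

*Calls.* A violating pair causes at most one call at line 8. A second would have the same $\epsilon$, so by (F1) it cannot be nested in the first, and by (F2) it cannot start after the first returns. In the same way the pair causes at most one call at line 9, where $x$ must be the member that stays free longer. So lines 8 and 9 make at most $2m''$ calls. Only finitely many advances can occur between consecutive starts or returns of calls, and hence the algorithm terminates.

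*Advances.* For a call $C$ and a vertex $x$ in its set $X$, let $a(C,x)$ be the number of advances that $C$ makes at $x$. Say that $(C,x)$ is *kept* if $x$ is fixed when $C$ returns, and *lost* otherwise.

If $(C,x)$ is kept, then $C$ is active at the moment $x$ becomes fixed, and it makes no advances afterwards. By (F3), the kept pairs involving $x$ account for at most $\deg(x)$ advances. Thus
$$\sum_{\text{kept}}a(C,x)\le 2m''. \tag{2}$$

If $(C,x)$ is lost, then $X=\{x,y\}$, and $y$ was fixed by a call $C'$ nested in $C$. We claim that $p(y)<\deg(y)$ whenever $C$ executes line 5. If not, then at that moment $D(y)\le\epsilon$ by Lemma 4.1 a), and by Lemma 3.3 this remains true while $y$ is free. But $C'$ starts later, and its parameter is a demand on $y$ that exceeds $\epsilon$. This is a contradiction.

So $y$ always qualifies at line 5, and $C$ never chooses $x$ twice in a row. If $k(C)$ is the number of calls that $C$ makes directly, then
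$$a(C,x)\le a(C,y)+k(C)+1 .$$
The pair $(C,y)$ is kept. Each call has at most one lost pair, and at most $m''$ calls have two vertices. Summing and using (2), lost pairs account for at most $2m''+2m''+m''=5m''$ advances.

Altogether there are at most $2m''$ iterations that start calls and at most $7m''$ advances. $\square$

**Lemma 4.1** *During Algorithm C the following hold.*

*a) Whenever a call with parameter $\epsilon$ executes one of its own lines, each free $x\in X$ has $d(x,y)\le\epsilon$ for its first $p(x)$ partners $y$.*

*b) Each assignment at line 10 applies a rule of Lemma 3.2.*

*Consequently $S=R$ at termination.*

**Proof:** We use induction over the execution, so all earlier assignments applied rules and no demand has increased. By (F3), each of the first $p(x)$ partners was passed by a call that is still active. Its demand was then at most that call's parameter, which is at most $\epsilon$ by (F1). This gives a).

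If line 10 makes an assignment, then $p(x)=\deg(x)$ for all $x\in X$, so $D(x)\le\epsilon$ on $X$. There are three cases.

- The call came from line 2. Then $\epsilon=0$ and rule a) applies.
- It came from line 9. The demand of the fixed partner $y$ is still $\epsilon>0$, and rule b) applies.
- It came from line 8. Both vertices are still free, so their demands on each other are still $\epsilon$, and rule c) applies.

In each case $t$ is the value that the rule prescribes. Line 2 and (F2) ensure that every vertex is eventually fixed. $\square$

The closure can be computed in $O(\min\{nm,n^\alpha\})$ time, where $O(n^\alpha)$ bounds the time of Boolean matrix multiplication. So for a DAG with at least one edge, Strict can be found deterministically in $O(\min\{nm,n^\alpha\})$ time. This removes the additional term $m'\log m'$ from the bound in [3], and it removes randomization from the $O(nm)$ bound in [5].

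No algorithm can improve on the bound $O(n+m')$.

**Proposition 4.1** *Let $m'\le 2\lfloor n/4\rfloor^2$ be even, and let the closure be given as arrays of predecessors and successors in arbitrary order. Any algorithm for Strict that errs with probability at most $1/3$ takes $\Omega(n+m')$ expected time on some input with $n$ vertices and $m'$ edges, even for unweighted 0–1 data.*

**Proof:** Writing the output takes $\Omega(n)$ time. Take disjoint sets $U_0,V_0,U_1,V_1$ of $\lfloor n/4\rfloor$ vertices each. For $i=0,1$, put $m'/2$ edges from $U_i$ to $V_i$, and let $f=i$ on $U_i\cup V_i$. Any remaining vertices are isolated. This graph is transitively closed and $R=f$.

Match the edges $(u_0,v_0)$ of the first part one-to-one with the edges $(u_1,v_1)$ of the second. Replacing one matched pair by $(u_0,v_1)$ and $(u_1,v_0)$ changes four array entries, keeps the graph closed, and makes $R(u_1)=1/2$. On the original input the algorithm must therefore read one of these four entries with probability at least $1/3$. The $m'/2$ sets of entries are disjoint, so it reads at least $m'/6$ entries in expectation. $\square$

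### 4.2 Linear and Tree Orderings

The closure of a tree can have quadratic size, so trees need a different method. We assume that edges point toward the root. The opposite orientation is handled by negating $f$, and a linear order is a special case.

We solve small pieces of the tree by pool adjacent violators (PAV), and search only on a skeleton joining the pieces. The decomposition is of the kind introduced by Frederickson [9]. Envelopes on pieces of a tree were used in [6] to find the optimal $L_\infty$ error, and splitting at thresholds is a standard technique for isotonic regression [10, 11].

For $u\preceq x$, let $[u,x]$ be the path from $u$ to $x$, with a parenthesis marking an omitted endpoint. Define
$$c_x(u)=\min_{v\in[u,x]}\mathrm{wmean}(u,v),\qquad s(x)=\max_{u\preceq x}c_x(u).$$
The following is a form of the familiar max–min formulas for isotonic regression [2].

**Lemma 4.2** $R(x)=\min\{s(z):z\succeq x\}$.

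**Proof:** Let $t=R(x)$. It suffices to show that $t\le s(x)$, with equality if $x$ is the root or its parent has a larger value of $R$.

Among the $u\preceq x$ with $R(u)=t$, choose one of largest error. If $f(u)<t$, replace $u$ by its support, which precedes it. So we may assume $f(u)\ge t$. Every $v\in[u,x]$ has $R(v)=t$, and therefore
$$w(u)(f(u)-t)=e(u)\ge e(v)\ge w(v)(t-f(v)).$$
This says that $\mathrm{wmean}(u,v)\ge t$. Hence $s(x)\ge t$.

Now suppose $R>t$ strictly above $x$, and that $c_x(u)>t$ for some $u\preceq x$. Then $f(u)>t\ge R(u)$, so $u$ has a support $v\succ u$. Since $R(v)=R(u)\le t$, we have $v\in[u,x]$. From $e(v)\ge e(u)$ we get $\mathrm{wmean}(u,v)\le R(u)\le t$, a contradiction. $\square$

We use three published results.

- **(T1)** On a tree of $k$ vertices, bottom-up PAV takes $O(k\log k)$ time. On finishing a vertex $z$ it has the level sets and values of Strict for the subtree rooted at $z$ [3, Propositions 4.1 and 4.2; see also 12, 13]. By Lemma 4.2, it thus yields $s(z)$ for every $z$.
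- **(T2)** A line can be inserted into the upper envelope of $k$ lines, kept in a search tree, in $O(\log k)$ worst-case time [14].
- **(T3)** Given $k$ lines and an integer $j$, the $j$th leftmost of their pairwise crossings can be found deterministically in $O(k\log k)$ time [15].

**Theorem 4.2** *For positively weighted data on a linear or rooted tree ordering, Strict can be determined deterministically in $O(n\log\log n)$ time.*

**Proof:** *Step 1: the skeleton.* Make the tree binary by inserting fewer than $n$ dummy vertices between vertices and their children. Dummies carry no data, and they are skipped wherever $u$ or $v$ ranges over data, as in the definitions of $c$ and $s$. This leaves $s$ unchanged at original vertices, and at a dummy it makes $s$ the maximum of $s$ over its children. So the formula of Lemma 4.2 still gives $R$ at original vertices, and we use it to define $R$ at dummies.

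Let $r=\lceil\log^2 n\rceil$. Working upward, mark a vertex when at least $r$ vertices, counting itself, reach it without meeting an earlier mark. Then mark the root, and the lowest common ancestors in the tree of all pairs of marked vertices. This gives $N=O(1+n/r)$ marks in linear time.

Each connected component of unmarked vertices has fewer than $r$ vertices, and at most one marked vertex hangs directly from it. The marked vertices form a tree, the *skeleton*, in which the parent $y^+$ of $y$ is the next marked vertex above $y$.

For an unmarked $z$, let $\sigma(z)$ be the maximum of $c_z(u)$ over the $u\preceq z$ in the component of $z$, or $-\infty$ if there are none. Apply (T1) to the original vertices of each component, and take maxima over children at dummies. This gives all values of $\sigma$ in $O(n\log r)$ time.

*Step 2: a threshold test.* Let $h_u(t)=w(u)(f(u)-t)$. Then $t<c_x(u)$ iff $h_u(t)>-h_v(t)$ for every $v\in[u,x]$, and taking $v=u$ shows that this forces $h_u(t)>0$. Write $\max_0$ for the maximum of a set together with 0, and put
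$$A_x(t)=\max{}_0\{h_u(t):u\preceq x,\ t<c_x(u)\}.$$
Thus $A_x(t)>0$ iff $s(x)>t$.

For a marked $y$, let $P_y(t)$ be defined like $A_y(t)$, but with $u$ restricted to $y$ and the at most two unmarked components directly below it. If $y$ is not the root, also let
$$Q_y(t)=\max{}_0\{-h_v(t):v\in(y,y^+]\},$$
$$W_y(t)=\max{}_0\{-h_v(t):v\in(y,y^+),\ \rho(v)\le t\},\qquad\text{where }\rho(v)=\min_{z\in[v,y^+)}\sigma(z).$$
At the root let $Q_y=W_y=0$.

A vertex $u\preceq y$ has $t<c_{y^+}(u)$ iff $t<c_y(u)$ and $h_u(t)>Q_y(t)$. Hence for a marked $x$,
$$A_x(t)=\max\bigl(\{P_x(t)\}\cup\{A_y(t):y^+=x,\ A_y(t)>Q_y(t)\}\bigr). \tag{3}$$

Similarly, a vertex $z\in(y,y^+)$ has $s(z)>t$ iff either $\sigma(z)>t$ or $A_y(t)>\max_0\{-h_v(t):v\in(y,z]\}$. So $s>t$ on all of $[y,y^+)$ iff $A_y(t)>W_y(t)$. By Lemma 4.2,
$$R(y)>t\iff A_y(t)>W_y(t)\ \text{ and }\ R(y^+)>t, \tag{4}$$
where the last condition is omitted at the root.

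*Step 3: building $P$, $Q$ and $W$.* The number $c_y(u)$ is the abscissa at which the decreasing line $h_u$ meets the upper envelope of the increasing lines $-h_v$, $v\in[u,y]$. Traverse the components directly below $y$ depth first, starting at $y$. Insert a line by (T2) on entering a vertex, and undo the insertion on leaving. A binary search in the current envelope then gives each $c_y(u)$ in $O(\log r)$ time.

Each of $P_y,Q_y,W_y$ is now the upper envelope of known lines and half-lines, with all its half-lines unbounded in the same direction. Moving in that direction, each breakpoint is either the start of a half-line or a crossing after which the overtaken line never reappears. An envelope of $k$ such objects therefore has $O(k)$ pieces, and merging halves builds it in $O(k\log k)$ time. So all the envelopes can be stored as sorted arrays in $O(n\log r)$ total time.

*Step 4: finding $R$ on the skeleton.* A *subproblem* is a connected part $C$ of the skeleton and an interval $(\alpha,\beta]$ such that:

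- $R\in(\alpha,\beta]$ on $C$;
- $R>\beta$ at the skeleton parent of the top of $C$, if there is one;
- $R\le\alpha$ at each skeleton child of $C$ that is not in $C$.

We start with the whole skeleton and $(\min f-1,\ \max f]$.

Let $t\in(\alpha,\beta)$, and let $y\notin C$ have $y^+\in C$. Since $R(y)\le\alpha<R(y^+)$, some $z\in[y,y^+)$ has $s(z)\le\alpha$. Then $c_{y^+}(u)\le c_z(u)\le\alpha$ for every $u\preceq y$, so $y$ contributes nothing to (3). We can therefore evaluate (3) upward and (4) downward within $C$, and learn which of its vertices have $R>t$, in $O(|C|\log r)$ time. Those vertices, if any, form a subproblem with interval $(t,\beta]$. The components of the rest form subproblems with interval $(\alpha,t]$.

The threshold $t$ is chosen as follows.

1. Suppose some of the functions $P_y,Q_y,W_y$, $y\in C$, have breakpoints in $(\alpha,\beta)$. Take the median such breakpoint of each, weighted by the number of such breakpoints, and let $t$ be the weighted median of these. Each new subproblem inherits at most $3/4$ of the breakpoints.
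2. Otherwise these functions and the zero function are at most $3|C|+1$ lines on $(\alpha,\beta)$. If any of them cross there, let $t$ be the median abscissa of those crossings. It is found by (T3), after counting inversions to obtain the ranks of $\alpha$ and $\beta$. Each new subproblem inherits at most half of the crossings.
3. If there are no crossings either, every comparison in (3) and (4) has the same outcome throughout $(\alpha,\beta)$. Then no value of $R$ on $C$ lies in $(\alpha,\beta)$, so $R=\beta$ on $C$.

There are $O(n)$ breakpoints and $O(N^2)$ crossings, so the recursion has depth $O(\log n)$. The subproblems at one depth are disjoint and take $O(N\log n)$ time together. The total is $O(N\log^2 n)=O(n)$.

*Step 5: the remaining vertices.* Process the unmarked vertices $z$ from the top down, and let $\pi$ be the value of $R$ at the parent of $z$. If no marked vertex precedes $z$, then $s(z)=\sigma(z)$ and $R(z)=\min\{\pi,\sigma(z)\}$.

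Otherwise $z\in(y,y^+)$ for a marked $y$, and $s(z)=\max\{\sigma(z),\tau\}$, where $\tau=\max_{u\preceq y}c_z(u)$. We have $s\ge\tau$ on $[y,z]$, so $\min\{\pi,\tau\}\le R(y)\le R(z)$. Since $R(z)$ is the larger of $\min\{\pi,\sigma(z)\}$ and $\min\{\pi,\tau\}$, it follows that
$$R(z)=\max\{R(y),\ \min\{\pi,\sigma(z)\}\}.$$

This step takes linear time, so the whole algorithm takes $O(n\log r)=O(n\log\log n)$ time. $\square$

## 5 Other Penalties and Constraints

Stout observed that his algorithms allow more general penalties [3, Section 6]. The same is true of Algorithm C, and the constraints can be generalized as well.

Let $\mathrm{err}(r,v)$ be continuous in $r$, zero at $f(v)$, and strictly increasing and unbounded as $r$ moves away from $f(v)$ in either direction. Let $\gamma:V\times V\to\mathbb R\cup\{\infty\}$ satisfy
$$\gamma(x,x)=0,\qquad \gamma(x,z)\le\gamma(x,y)+\gamma(y,z).$$
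Call $g$ *feasible* if $g(x)-g(y)\le\gamma(x,y)$ for all $x,y$. Isotonic regression is the case in which $\gamma(x,y)$ is 0 for $x\preceq y$ and $\infty$ otherwise.

A pair $(x,y)$ is *violating* if $f(x)-f(y)>\gamma(x,y)$. This can hold in at most one order. The *balance point* of such a pair is the unique $r$ in $(f(y),\,f(x)-\gamma(x,y))$ with $\mathrm{err}(r+\gamma(x,y),x)=\mathrm{err}(r,y)$.

**Proposition 5.1** *There is a unique feasible function whose sorted errors are lexicographically least. If penalties and balance points can be evaluated in constant time, it can be found in $O(n+m'')$ time from a list of the $m''$ violating pairs and their values of $\gamma$.*

**Proof:** The triangle inequality excludes negative cycles, so the feasible set is nonempty. It is closed and the penalties are unbounded, so by compactness there is a minimizer $R$.

In the proof of Lemma 3.1, take $Z=\{z:R(x)-R(z)=\gamma(x,z)\}$. If $z\in Z$ and the constraint $(z,z')$ is tight, then $z'\in Z$ by the triangle inequality. So $R$ can be raised slightly on $Z$. As before, some $y\in Z$ has $f(y)<R(y)$ and $e(y)\ge e(x)$. Then $f(x)-f(y)>R(x)-R(y)=\gamma(x,y)$, so $(x,y)$ is violating. The case $R(x)>f(x)$ is symmetric.

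The definition of a demand, inequality (1), and each step in the proofs of Lemmas 3.2 and 3.3 involve one violating pair $(x,y)$ at a time. Measuring values at $x$ with $\gamma(x,y)$ subtracted turns the constraint on that pair into $g(x)\le g(y)$, with the balance point in the role of wmean. The definitions and proofs carry over under this translation. So do Lemma 4.1 and Theorem 4.1, provided that each call carries one proposed value for each vertex of $X$. The algorithm outputs $R$ whichever minimizer was chosen, which proves uniqueness. $\square$

For example, take $n$ points in $\mathbb R^d$, a constant $\lambda\ge0$, and $\gamma(x,y)=\lambda\sum_i\max\{x_i-y_i,0\}$. Feasible functions are then both isotonic and $\lambda$-Lipschitz in the $L_1$ distance, and the strict weighted fit can be found in $O(dn^2)$ time.

## 6 Final Remarks

Given the transitive closure, the strict regression costs asymptotically no more than reading the input, and hence no more than Basic or Prefix. Algorithm C needs only arrays and a stack, and its main loop runs at most nine times per violating pair.

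We have not shown that $O(n\log\log n)$ is optimal for weighted linear or tree orderings, where an ordinary $L_\infty$ regression takes linear time [6]. Nor have we obtained $O(n+m)$ time for an arbitrary sparse DAG. Algorithm C charges its work to the violating pairs of the vertices that it fixes, and such an argument would have to be replaced when those pairs are represented only by paths.
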